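\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\opB}{\mathsf{B}}
\newcommand{\opD}{\mathsf{D}}
\newcommand{\opM}{\mathsf{M}}
\newcommand{\setC}{\mathsf{C}}
\newcommand{\NC}{\mathsf{N}}
\newcommand{\res}{\mathsf{J}}
\newcommand{\hB}{\widehat{\mathsf{B}}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
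\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Least norm solutions of constrained variational inequalities without error bounds: a dimension dichotomy for rectifiable dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tikhonov regularized penalty dynamics aim at the least norm solution of a monotone variational inequality whose feasible set is the zero set of a second monotone operator. The available guarantees tie the parameter schedules to the growth of that operator. We ask when this information can be dispensed with. In finite dimension, for any convex penalty with Lipschitz gradient and under an interiority constraint qualification, we prove that normalizing the penalty gradient makes every trajectory converge to the least norm solution. One pair of schedules serves all such solvable problems. In infinite dimension, no deterministic method that reads the penalty locally along finitely many locally rectifiable curves converges, even weakly, to a solution of every problem. This obstruction extends to curves of locally finite $p$-variation for $p<2$. For problems without a set-valued term it disappears at $p=2$. The finite-dimensional result depends on time being continuous: in dimension three or more, no deterministic iteration based on local information inherits it.
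\end{abstract}

\section{INTRODUCTION}
On a real Hilbert space $\HH$, consider a maximally monotone operator $\opA:\HH\to2^{\HH}$ and two monotone Lipschitz operators $\opD,\opB:\HH\to\HH$. The constrained variational inequality with feasible set $\setC=\zer(\opB)$ is
\begin{equation}\label{eq:P}\tag{P}
0\in\Phi(x):=\opA(x)+\opD(x)+\NC_{\setC}(x).
\end{equation}
The set $\setC$ is accessible only through $\opB$. This is the situation in simple bilevel optimization, in equilibrium selection, and in games with penalized coupling constraints. Staudigl and Qu \cite{SQ} proposed to compute the least norm solution $x^*$ of \eqref{eq:P} by a dynamical system that follows the zero $\bar x(t)$ of $\opA+\opD+\eps(t)\Id+\beta(t)\opB$, where $\eps(t)\to0$ and $\beta(t)\to\infty$. Their goal was strong convergence under monotonicity alone. The path $\bar x(t)$ cannot deliver this, whatever the schedules.

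\begin{example}[A game with a flat penalty]\label{ex:flat}
Let $\HH=\R^2$, $\opA=0$ and $\opD(u,v)=(v,1-u)$, the operator of the zero-sum game with payoff $uv-v$. Impose the constraint $v=0$ through $\opB(u,v)=(0,\psi'(v))$. Here $\psi$ is even and convex, has a Lipschitz derivative, and is minimized only at $0$. Every point $(u,0)$ solves \eqref{eq:P}, so $x^*=0$. The point $\bar x=(u,v)$ satisfies
\[
v=-\eps u,\qquad (1+\eps^2)u+\beta\psi'(\eps u)=1 .
\]
Hence $0\le 1-u\le\eps^2+\beta\psi'(\eps)$, and $\bar x(t)\to(1,0)\neq x^*$ whenever $\beta(t)\psi'(\eps(t))\to0$. For $\psi(v)=v^2/2$ this happens with the power schedules suggested in \cite{SQ}. For any other positive continuous schedules it happens once $\psi$ is flat enough at $0$.
\end{example}

The consistency claim of \cite{SQ} thus needs further hypotheses, and the extended version \cite{PQS} supplies them. It asks for $\eps\beta\to\infty$ and for a condition linking the schedules to the Fitzpatrick function of $\opB$. The latter is usually verified through an error bound, which is seldom known when $\setC$ is the solution set of another problem. So the original question remains: \emph{is there a dynamical system that converges to $x^*$ without any information on the growth of $\opB$?}

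We show that the answer depends on the dimension. The system behind the positive answer is
\begin{equation}\label{eq:N}
0\in\dot x(t)+\opA(x(t))+\opD(x(t))+\eps(t)x(t)+\beta(t)\hB(x(t)),
\end{equation}
where $\hB$ is the field $\opB/\norm{\opB}$, convexified at its discontinuities in the usual way. The results are as follows.
\begin{itemize}
\item Let $\HH=\R^d$, let $\opB$ be the gradient of a convex function, and let \eqref{eq:P} be solvable with $0\in\Int(\dom\opA-\setC)$. For a class of schedules that does not depend on the problem, every trajectory of \eqref{eq:N} converges to $x^*$. Under a boundedness condition on $\opA$ it is also exactly feasible after a finite time (Theorem~\ref{th:main}).
\item Let $\opA=0$, and consider all deterministic methods that read $\opB$ locally along finitely many absolutely continuous curves. Such a method converging to $x^*$ on every solvable problem with $1$-Lipschitz monotone $\opB$ exists if and only if $\dim\HH<\infty$. In infinite dimension the critical regularity of the curves is finite quadratic variation (Theorem~\ref{th:dichotomy}).
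\item In dimension at least three, no deterministic iteration with a local oracle has this convergence property (Proposition~\ref{prop:discrete}). In particular, it is lost by every explicit discretization of \eqref{eq:N}, however the steps are adapted.
\end{itemize}
The error bound is replaced by a Lyapunov function that every smooth convex function on $\R^d$ with a minimizer possesses (Proposition~\ref{prop:U}). It is comparable to the distance to the minimizers, it decreases at least at unit rate along the normalized gradient flow, and its Lipschitz constant depends only on $d$.

\subsection{Related Literature}
Conditions coupling a penalty schedule to the growth of the penalty go back to Cabot \cite{Cabot} and to Attouch and Czarnecki \cite{AC}. They remain the standard route to convergence of trajectories and iterates \cite{PQS,BCH}. Without them one has strong convergence when the upper-level operator is strongly monotone \cite{Yamada}, and bounds on gap functions when it is merely monotone \cite{CMS}. Zhang et al.\ \cite{ZCXZ} show that zero-respecting first-order methods cannot approximate the optimal value of a simple bilevel problem in a prescribed number of steps. Our negative results concern convergence in the limit. For Tikhonov dynamics without a penalty we rely on Cominetti, Peypouquet and Sorin \cite{CPS}.

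Normalized gradient flows were studied by Cort\'es \cite{Cortes}. Enforcing constraints by sliding modes is also classical, typically for a feasible set with interior points \cite{Utkin,FNQ}. Here $\setC$ may have empty interior and the penalty may be arbitrarily flat. It need not satisfy a Kurdyka--\L ojasiewicz inequality, which can fail for smooth convex functions in the plane \cite{BDLM}. Measuring a descent curve by the width of its remaining part is the idea of Manselli and Pucci \cite{MP}, developed for self-contracted curves in \cite{DDDL}. What we add is that this width, as a function of the starting point, is Lipschitz, and therefore controls perturbed flows. The negative results combine a resisting oracle \cite{NY}, the orthogonal displacements familiar from convex body chasing \cite{FL}, and the wait-and-switch argument of identification in the limit \cite{Gold}.

\section{PRELIMINARIES}
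\subsection{Notation}
We write $\ball(x,r)$ for a closed ball, and $\Pi_K$, $\NC_K$, $\ri K$ for the projector, normal cone and relative interior of a closed convex set $K$. For a maximally monotone $\opM$, the resolvent is $\res_{\opM}$, and $\opM^0(x)$ is the element of least norm in $\opM(x)$. A \emph{solution} of a differential inclusion is continuous on $[0,\infty)$, is locally absolutely continuous on $(0,\infty)$, and satisfies the inclusion almost everywhere. A curve $q$ has \emph{locally finite $p$-variation} if, for each $T$, the sums $\sum_k\norm{q(t_{k+1})-q(t_k)}^p$ are bounded over all partitions of $[0,T]$. Curves that are absolutely continuous on bounded intervals have this property for $p=1$.

\begin{fact}[{\cite[Chapter 23]{BC}}]\label{fact:res}
If $\opM$ is maximally monotone, has full domain and has a zero, then $\lambda\mapsto\res_{\lambda\opM}(x)$ is continuous on $[0,\infty)$ and converges strongly to $\Pi_{\zer(\opM)}(x)$ as $\lambda\to\infty$.
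\end{fact}

\begin{fact}[\cite{Brezis,CPS}]\label{fact:CPS}
Let $\opM$ be maximally monotone with a zero. Let $\eps>0$ be continuously differentiable and nonincreasing, with $\eps(t)\to0$ and $\int_0^\infty\eps=\infty$. From each point of $\dom\opM$, the inclusion $0\in\dot y+\opM(y)+\eps(t)y$ has a unique solution. It is locally Lipschitz on $[0,\infty)$ and converges strongly to $\Pi_{\zer(\opM)}(0)$.
\end{fact}

\begin{fact}[\cite{AD}]\label{fact:exist}
Let $\opM$ be maximally monotone on $\R^d$. Let $F:[0,\infty)\times\R^d\to2^{\R^d}$ have closed graph, nonempty convex values, and at most linear growth in $x$, uniformly for bounded $t$. Then $0\in\dot x+\opM(x)+F(t,x)$ has a solution from each point of $\dom\opM$.
\end{fact}

\begin{fact}[{\cite[12.41 and 12.44]{RW}}]\label{fact:sum}
If $\opM$ is maximally monotone on $\R^d$, then the closure of $\dom\opM$ is convex and its relative interior lies in $\dom\opM$. The sum of two such operators is maximally monotone when these relative interiors meet.
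\end{fact}

\subsection{Properties of perturbed gradient flows}
A curve $\gamma$ is \emph{self-contracted} if $\norm{\gamma(t_2)-\gamma(t_3)}\le\norm{\gamma(t_1)-\gamma(t_3)}$ whenever $t_1\le t_2\le t_3$. The next lemma is a version of the estimate in \cite{MP,DDDL}. Both results of this subsection are proved in the Appendix.

\begin{lemma}\label{lem:width}
There are a constant $\Lambda\ge1$, depending only on $d$, and a function $w\ge0$ on the nonempty bounded subsets of $\R^d$, with the following properties. It vanishes on singletons and is $\Lambda$-Lipschitz for the Hausdorff distance. For every bounded self-contracted curve $\gamma$, with tails $\Gamma_t=\{\gamma(s):s\ge t\}$,
\[
\norm{\gamma(t)-\gamma(s)}\le w(\Gamma_s)-w(\Gamma_t)\qquad(s\le t).
\]
\end{lemma}

\begin{proposition}\label{prop:U}
Let $E$ be an affine subspace of $\R^d$, and let $g:E\to\R$ be convex with Lipschitz gradient and $S=\argmin g\ne\emptyset$. There is a $\Lambda$-Lipschitz function $U:E\to\R$ such that
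\begin{itemize}
\item[(i)] $\dist(x,S)\le U(x)\le\Lambda\dist(x,S)$ for all $x\in E$;
\item[(ii)] if $x(\cdot)$ is an absolutely continuous curve in $E$ and $\dot x(t)=-b(t)\nabla g(x(t))+f(t)$ with $b(t)\ge0$, then
\[
\ddt U(x(t))\le-b(t)\norm{\nabla g(x(t))}+\Lambda\norm{f(t)}\qquad\text{for almost every }t.
\]
\end{itemize}
\end{proposition}

Integrating (ii) gives $\int b\norm{\nabla g(x)}\le\Lambda\big(\dist(x(0),S)+\int\norm f\big)$. The total penalty force is thus controlled by the initial distance and the total external force, uniformly in $g$ and in the gain $b$.

\section{Normalized penalty dynamics}
Throughout this section the following two assumptions are in force.

\begin{assumption}\label{ass:data}
$\HH=\R^d$, $\opA$ is maximally monotone, and $\opD$ is monotone and Lipschitz. The operator $\opB=\nabla g$ is the Lipschitz gradient of a convex function $g$. Moreover $0\in\Int(\dom\opA-\setC)$ and $\zer(\Phi)\ne\emptyset$.
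\end{assumption}

\begin{assumption}\label{ass:par}
The functions $\eps,\beta:[0,\infty)\to(0,\infty)$ are continuously differentiable. The first is nonincreasing, with $\eps(t)\to0$ and $\int_0^\infty\eps=\infty$. The second is nondecreasing, with $\beta(t)\to\infty$.
\end{assumption}

The interiority condition concerns the sets $\dom\opA$ and $\setC$ only, and not the way $g$ describes $\setC$. It is automatic if $\opA$ has full domain.

\subsection{Existence of solutions}
Define
\[
\hB(x)=\begin{cases}\{\opB(x)/\norm{\opB(x)}\},&x\notin\setC,\\ \NC_{\setC}(x)\cap\ball(0,1),&x\in\setC.\end{cases}
\]
Monotonicity of $\opB$ and the definition of the normal cone give
\begin{equation}\label{eq:cut}
\inner{n,x-y}\ge0\qquad\text{for all }x\in\R^d,\ n\in\hB(x)\cup\NC_{\setC}(x),\ y\in\setC .
\end{equation}
This inequality passes to the limit, so $\hB$ has closed graph. Its values are nonempty convex subsets of the unit ball. By Fact~\ref{fact:exist}, system \eqref{eq:N} has a solution from each point of $\dom\opA$. Our results apply to every solution.

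The normal cone in the definition is not an extra input. Let $x\in\setC$ and let $n\in\NC_{\setC}(x)$ be a unit vector. By Fact~\ref{fact:res}, $y_\lambda=\res_{\lambda\opB}(x+n)\to x$. Hence $\lambda\opB(y_\lambda)=x+n-y_\lambda\to n$, and $\opB(y_\lambda)/\norm{\opB(y_\lambda)}\to n$. So $\hB$ is the smallest convex-valued map with closed graph that contains the field equal to $\opB/\norm{\opB}$ off $\setC$ and to $0$ on $\setC$. In other words, it is the Krasovskii regularization of that field.

\subsection{Convergence of trajectories}
We first put the constraint qualification in quantitative form.

\begin{lemma}\label{lem:CQ}
The operator $\Phi$ is maximally monotone. There are a point $z\in\setC\cap\dom\opA$, linear orthogonal projectors $P,Q$ with $\dom\opA\subseteq z+\ran P$, and constants $\rho,\sigma,c_0>0$ such that
\begin{align}
\sigma\norm n&\le\norm{Pn}+\norm{Qn}&&\text{for all }n\in\R^d,\label{eq:span}\\
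\rho\norm{Pa}&\le\inner{a,x-z}+c_0(1+\norm x)&&\text{for all }a\in\opA(x),\label{eq:a}\\
\rho\norm{Qn}&\le\inner{n,x-z}&&\text{for all }n\in\hB(x)\cup\NC_{\setC}(x).\label{eq:n}
\end{align}
\end{lemma}
\begin{proof}
Let $X$ be the closure of $\dom\opA$. Since $0\in\Int(X-\setC)=\ri X-\ri\setC$, there is $z\in\ri X\cap\ri\setC$. By Fact~\ref{fact:sum}, $z\in\dom\opA$ and $\Phi$ is maximally monotone. Let $P$ and $Q$ project onto the linear spans of $X-z$ and $\setC-z$. The sum of these spans contains $X-\setC$, so it is $\R^d$. Thus $\ker P\cap\ker Q=\{0\}$, which gives \eqref{eq:span}.

For small $\rho>0$, the set $z+(\ran Q\cap\ball(0,\rho))$ lies in $\setC$, and \eqref{eq:n} follows from \eqref{eq:cut}. Decreasing $\rho$ if necessary, choose finitely many $y_i\in\ri X$ whose convex hull contains $z+(\ran P\cap\ball(0,\rho))$. Pick $a_i\in\opA(y_i)$. By monotonicity,
\[
\rho\norm{Pa}\le\max_i\inner{a,y_i-z}\le\inner{a,x-z}+\max_i\inner{a_i,y_i-x},
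\]
which gives \eqref{eq:a}.
\end{proof}

Every solution of \eqref{eq:N} stays in $E=z+\ran P$. The restriction of $g$ to $E$ has gradient $P\opB$ and set of minimizers $\setC\cap E$. Let $U$ be its Lyapunov function from Proposition~\ref{prop:U}, and put
\[
V(x)=U(x)+\frac{\Lambda}{2\rho}\norm{x-z}^2\qquad(x\in E).
\]
For a given solution, let $\chi(t)=1$ if $x(t)\notin\setC$, and $\chi(t)=0$ otherwise. The next lemma shows that time spent outside $\setC$ has a price proportional to $\beta$, however small the violation is.

\begin{lemma}\label{lem:V}
There is a constant $c_1$ such that every solution of \eqref{eq:N} satisfies, for almost every $t$,
\begin{equation}\label{eq:V}
\ddt V(x(t))\le c_1(1+\norm{x(t)})-\sigma\beta(t)\chi(t).
\end{equation}
\end{lemma}
\begin{proof}
Write $-\dot x=a+v+\beta n$, with $a\in\opA(x)$, $v=\opD(x)+\eps x$ and $n\in\hB(x)$. Since $\dot x\in\ran P$, we also have $-\dot x=Pa+Pv+\beta Pn$. If $x(t)\notin\setC$, then $\beta Pn$ is a positive multiple of $P\opB(x)$, and Proposition~\ref{prop:U}(ii) applies. If $x(t)\in\setC$, then $U\circ x$ takes its minimum value $0$ at $t$, so its derivative vanishes if it exists. In both cases
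\[
\ddt U(x)\le\Lambda\norm{Pa}+\Lambda\norm v-\beta\chi\norm{Pn}.
\]
Next, $\inner{v,x-z}\ge\inner{\opD(z)+\eps z,x-z}$ by monotonicity. Together with \eqref{eq:a} and \eqref{eq:n}, this yields
\[
\ddt\tfrac12\norm{x-z}^2\le-\rho\norm{Pa}-\rho\beta\norm{Qn}+c_0(1+\norm x)+\norm{\opD(z)+\eps z}\norm{x-z}.
\]
Multiply this by $\Lambda/\rho$ and add it to the previous inequality. The terms in $\norm{Pa}$ cancel. Since $\Lambda\ge1$ and $\norm n=1$ off $\setC$, the terms containing $\beta$ add up to at most $-\sigma\beta\chi$, by \eqref{eq:span}. The remaining terms grow at most linearly in $\norm x$, because $\opD$ is Lipschitz and $\eps\le\eps(0)$.
\end{proof}

We compare $x$ with the solution $y$ of the exactly constrained system
\begin{equation}\label{eq:y}
0\in\dot y(t)+\Phi(y(t))+\eps(t)y(t)
\end{equation}
that starts at $y(0)=z$. By Fact~\ref{fact:CPS}, $y(t)\to x^*$.

\begin{lemma}\label{lem:compare}
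There is a constant $c_2$ such that, for every solution $x$ of \eqref{eq:N}, the function $e(t)=\norm{x(t)-y(t)}$ satisfies almost everywhere
\begin{equation}\label{eq:e}
\dot e(t)\le-\eps(t)e(t)+c_2\chi(t).
\end{equation}
\end{lemma}
\begin{proof}
Let $R=\sup_t\norm{y(t)}$ and $h>0$. Monotonicity of $\Phi$ gives
\begin{equation}\label{eq:shift}
\ddt\norm{y(t+h)-y(t)}\le-\eps(t)\norm{y(t+h)-y(t)}+R\big(\eps(t)-\eps(t+h)\big).
\end{equation}
Hence $\norm{y(t+h)-y(t)}\le\norm{y(h)-y(0)}+R\eps(0)h$, and $\dot y$ is essentially bounded.

Write $s:=-\dot y-\opD(y)-\eps y=a'+\nu$, with $a'\in\opA(y)$ and $\nu\in\NC_{\setC}(y)$. The vector $s$ is bounded uniformly in $t$. Adding \eqref{eq:a} and \eqref{eq:n} gives
\[
\rho\norm{Pa'}+\rho\norm{Q\nu}\le\inner{s,y-z}+c_0(1+R).
\]
So $Pa'$, $Q\nu$ and $P\nu=Ps-Pa'$ are bounded. By \eqref{eq:span}, $\norm\nu\le c_2$ for some constant $c_2$.

With $n\in\hB(x)$ as in the previous proof, monotonicity of $\opA+\opD$ gives
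\[
\ddt\tfrac12e^2\le-\eps e^2+\inner{\nu,x-y}-\beta\inner{n,x-y}.
\]
By \eqref{eq:cut}, $\inner{n,x-y}\ge0$. The term $\inner{\nu,x-y}$ is nonpositive if $x\in\setC$, and is at most $c_2e$ otherwise. This proves \eqref{eq:e} where $e>0$. On the set where $e=0$ we have $\dot e=0$ almost everywhere.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:data} and \ref{ass:par} hold, and let $x$ be any solution of \eqref{eq:N}.
\begin{itemize}
\item[(a)] If $\eps(t)\beta(t)\to\infty$, then $x(t)\to x^*=\Pi_{\zer(\Phi)}(0)$.
\item[(b)] Suppose that $\opA^0$ is bounded on bounded subsets of $\dom\opA$, and that $x$ is bounded, as it is in case (a) or when $\dom\opA$ is bounded. Then $x(t)\in\setC$ for all large $t$, and $x(t)\to x^*$. No relation between $\eps$ and $\beta$ is needed for this part.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Define
\[
\EE(t)=e(t)+\frac{c_2}{\sigma\beta(t)}V(x(t)).
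\]
Recall that $V\ge0$, that $\beta$ is nondecreasing, and that $\norm x\le e+R$. When \eqref{eq:V} and \eqref{eq:e} are combined, the terms in $\chi$ cancel, and we get
\[
\dot\EE\le-\eps e+c_3(1+e)/\beta
\]
for a constant $c_3$. From some time $t_0$ on we have $c_3/\beta\le\eps/2$, so
\begin{equation}\label{eq:E}
\dot\EE\le-\frac{\eps}{2}e+\frac{c_3}{\beta}\le\frac{\eps}{2}(1-e).
\end{equation}
There is a constant $\EE_0$ such that $\EE(t)\le\EE_0$ whenever $e(t)\le1$. By \eqref{eq:E}, $\dot\EE\le0$ at almost every $t\ge t_0$ with $\EE(t)>\EE_0$. Hence $\EE$ is bounded, and so are $x$ and $V(x)$. The first inequality in \eqref{eq:E} now reads
\[
\dot\EE\le-\frac{\eps}{2}(\EE-\omega),\qquad\text{where}\quad\omega=\frac{c_2V(x)}{\sigma\beta}+\frac{2c_3}{\eps\beta}\to0 .
\]
For $t\ge s\ge t_0$, Gronwall's lemma gives $\EE(t)\le\EE(s)\exp(-\frac12\int_s^t\eps)+\sup_{[s,\infty)}\omega$. Letting first $t$ and then $s$ tend to infinity shows that $\EE(t)\to0$. Thus $e(t)\to0$ and $x(t)\to x^*$.

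(b) Since $\opA$ has closed graph, the hypothesis on $\opA^0$ makes $\dom\opA$ closed. So $x(t)\in\dom\opA$ for every $t$. Choose a constant $c$ that bounds the following three quantities: $c_1(1+\norm{x(t)})$, the Lipschitz constant of $V$ on the trajectory, and $\norm{\opA^0(\zeta)+\opD(\zeta)+\eps(t)\zeta}$ for all $t$ and all points $\zeta$ of the trajectory.

If $x$ stayed outside $\setC$ on a half-line, \eqref{eq:V} would give $V(x(t))\to-\infty$. So there is $T>0$ with $x(T)\in\setC$ and $\sigma\beta(T)>c+c^2$. Suppose that $x(t_2)\notin\setC$ for some $t_2>T$. Let $t_1$ be the last time in $[T,t_2]$ at which $x$ lies in $\setC$, and put $\zeta=x(t_1)$. By monotonicity and \eqref{eq:cut},
\[
\ddt\tfrac12\norm{x-\zeta}^2\le-\inner{\opA^0(\zeta)+\opD(\zeta)+\eps\zeta,x-\zeta}\le c\norm{x-\zeta}.
\]
Hence $\norm{x(t_2)-\zeta}\le c(t_2-t_1)$. Since $\chi=1$ on $(t_1,t_2]$, inequality \eqref{eq:V} gives
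\[
(\sigma\beta(T)-c)(t_2-t_1)\le V(\zeta)-V(x(t_2))\le c^2(t_2-t_1),
\]
contrary to the choice of $T$. Therefore $\chi=0$ on $[T,\infty)$, and \eqref{eq:e} yields $e(t)\to0$.
\end{proof}

\begin{remark}
The schedules $\eps(t)=2/(1+t)$ and $\beta(t)=(1+t)^2$ work for every problem satisfying Assumption~\ref{ass:data}, including all the games of Example~\ref{ex:flat}. The hypothesis on $\opA^0$ in (b) holds for $\opA=\NC_X+\partial r$, with $X$ closed and convex and $r$ convex and finite. Under that hypothesis these schedules also give a rate. After a finite time $x$ solves \eqref{eq:y}, so \eqref{eq:shift} applies to $x$ with $R=\sup_t\norm{x(t)}$. It gives $\ddt[(1+t)^2\norm{x(t+h)-x(t)}]\le2Rh$. Integrating from a point of differentiability of $x$ and letting $h\to0$, we find
\[
\dist\big(0,\Phi(x(t))\big)\le\norm{\dot x(t)}+\eps(t)\norm{x(t)}=O(1/t)
\]
for almost every large $t$.
\end{remark}

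\section{The role of dimension and of continuous time}
We now allow arbitrary dynamics. In this section $\opA=0$, and $\opD$ is fixed and fully known to the method. We call $\opB$ \emph{admissible} if it is monotone and $1$-Lipschitz and \eqref{eq:P} has a solution.

\begin{definition}\label{def:local}
A \emph{local method} assigns to each admissible $\opB$ a fixed finite number of continuous curves $q_1,\dots,q_m:[0,\infty)\to\HH$, called \emph{probes}, and an \emph{output} $x:[0,\infty)\to\HH$, subject to two rules.
\begin{itemize}
\item[(i)] The points $q_i(0)$ do not depend on $\opB$.
\item[(ii)] If an admissible $\opB'$ equals $\opB$ on an open set containing $\bigcup_iq_i([0,t])$, then $\opB'$ and $\opB$ produce the same probes and the same output on $[0,t]$.
\end{itemize}
\end{definition}

The definition permits inertia, memory, discontinuous feedback, derivatives of $\opB$, and any averaging of the trajectory. It covers the system of \cite{SQ}. There the probes are the two points at which $\opB$ is evaluated, after an initial time unit in which the second probe travels from the initial state to its own starting position. These probes are locally Lipschitz if the step size is.

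\begin{theorem}\label{th:dichotomy}
Let $\opA=0$, and let $\opD$ be monotone and Lipschitz.
\begin{itemize}
\item[(a)] If $\dim\HH<\infty$, there is a local method with locally Lipschitz probes whose output converges to $x^*$ for every admissible $\opB$.
\item[(b)] In every Hilbert space, there is a local method with probes of locally finite $2$-variation whose output converges strongly to $x^*$ for every admissible $\opB$.
\item[(c)] Let $\dim\HH=\infty$, let $\opD$ be a constant unit vector, and let $1\le p<2$. For every local method with probes of locally finite $p$-variation, there is an admissible $\opB$ on which the output does not converge, even weakly, to a solution of \eqref{eq:P}. One can take $\opB=\nabla g$, with $g$ convex and $\setC$ bounded.
\end{itemize}
\end{theorem}

Part (a) covers operators $\opB$ that are not gradients. Unlike \eqref{eq:N}, the method used for it has memory and may update infinitely often in finite time. Parts (a) and (b) are proved in the Appendix.

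For (c) we use the following penalties. Let $\setC_0\supseteq\setC_1\supseteq\cdots$ be nonempty, closed, bounded convex sets. Their intersection $\setC_\infty$ is nonempty by weak compactness. Given weights $\alpha_k\in(0,1]$, define for $n=0,1,\dots,\infty$
\[
G_n=\sup_{k<n+1}\alpha_k\dist(\cdot,\setC_k)^2,\qquad g_n(x)=\min_y\Big\{G_n(y)+\tfrac12\norm{x-y}^2\Big\}.
\]
Then $0\le G_n\le\dist(\cdot,\setC_n)^2$, and $G_n$ is convex and continuous with zero set $\setC_n$. Hence $\opB_n:=\nabla g_n=\Id-\prox_{G_n}$ is monotone and $1$-Lipschitz, with $\zer(\opB_n)=\setC_n$. For constant $\opD$, problem \eqref{eq:P} is the minimization of a linear functional over $\setC_n$, so $\opB_n$ is admissible. The next lemma says that a method which has not touched $\setC_n$ cannot see whether the feasible set shrinks further.

\begin{lemma}\label{lem:hide}
Fix $\setC_k$ and $\alpha_k$ for $k\le n<\infty$, and let $Z$ be a compact set disjoint from $\setC_n$. There are an open set $O\supseteq Z$ and $\bar\alpha>0$ with the following property. For every choice of the later sets, and of later weights not exceeding $\bar\alpha$, we have $g_k=g_n$ on $O$ for all $n\le k\le\infty$.
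\end{lemma}
\begin{proof}
Let $\pi=\prox_{G_n}$. The bound $0\le G_n\le\dist(\cdot,\setC_n)^2$ gives $\partial G_n=\{0\}$ on $\setC_n$. So $\pi(x)\in\setC_n$ forces $x=\pi(x)$, and therefore $G_n\circ\pi>0$ on $Z$. Put $\ell=\dist(\cdot,\setC_0)+\diam\setC_0$, so that $\dist(\cdot,\setC_k)\le\ell$ for all $k$. By compactness, for small $\bar\alpha$ the open set
\[
O=\{x:G_n(\pi(x))>\bar\alpha\,\ell(\pi(x))^2\}
\]
contains $Z$. For $x\in O$ and $k\ge n$ we have $G_k(\pi(x))=G_n(\pi(x))$. Since $G_k\ge G_n$ everywhere, $g_k(x)=g_n(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dichotomy}(c)]
Write $\HH=\R^2\times\HH'$, with points $x=(u,v,x')$, in such a way that $\opD\equiv(0,1,0)$. Then \eqref{eq:P} asks to minimize $v$ over $\setC$. The planar sets
\[
K_j=\{(u,v):|u|\le1,\ -4^{-j}(2+(-1)^ju)\le v\le1\},\qquad j\ge0,
\]
are decreasing. The unique minimizer of $v$ over $K_j$ has $u=(-1)^j$.

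Fix an orthonormal sequence in $\HH'$, and let $\delta_n=(n+2)^{-1/2}/\log(n+2)$. Then $r^2:=\sum_{n\ge0}\delta_n^2<\infty$, whereas $\sum_{n\ge0}\delta_n^p=\infty$. Suppose that a method as in (c) converges weakly to a solution for every penalty of the form above.

\emph{Step 1: construction.} Set $t_0=0$ and $j_0=0$, and let $Z_0$ be the set of initial probe positions. At the start of stage $n\ge1$ we have a time $t_n$ and an index $j_n$. We also have the compact set $Z_n$ visited by the probes for $\opB_{n-1}$ during $[0,t_n]$, and it is disjoint from $\setC_{n-1}$.

Stage $n\ge0$ proceeds as follows. An orthonormal sequence, viewed as a sequence of functionals, tends to zero uniformly on compact sets. So it has a member $h_n$, not used before, with $\inner{h_n,\cdot}\le\delta_n/4$ on $Z_n$. Put
\[
\setC_n=K_{j_n}\times Y_n,\qquad Y_n=\{x'\in\HH':\norm{x'}\le r,\ \inner{h_k,x'}\ge\delta_k\text{ for }k\le n\}.
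\]
The set $Y_n$ contains $\sum_{k\le n}\delta_kh_k$. Take $\alpha_0=1$. For $n\ge1$, let $\bar\alpha_n$ be the bound that Lemma~\ref{lem:hide} gives for $g_{n-1}$ and $Z_n$, and take $\alpha_n=\min\{\alpha_{n-1},\bar\alpha_n\}$. By locality, the operator $\opB_n$ and all later ones, including $\opB_\infty$, reproduce the run for $\opB_{n-1}$ on $[0,t_n]$.

Now run the method on $\opB_n$. Let $t_{n+1}$ be the first time $t>t_n$ at which one of these events occurs:
\begin{itemize}
\item[(E1)] $\inner{h_n,q_i(t)}=\delta_n/2$ for some $i$;
\item[(E2)] $t$ is an integer and the output satisfies $(-1)^{j_n}u(t)\ge1/2$.
\end{itemize}
Event (E2) does occur, because the output converges weakly to a solution for $\opB_n$. A first time exists because the probes are continuous and $\inner{h_n,q_i(t_n)}\le\delta_n/4$. Set $j_{n+1}=j_n+1$ if (E2) holds at $t_{n+1}$, and $j_{n+1}=j_n$ otherwise. We have $\inner{h_n,\cdot}\le\delta_n/2$ on $Z_{n+1}$. So $Z_{n+1}$ is disjoint from $\setC_n$, and the induction continues.

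\emph{Step 2: the times tend to infinity.} Consider the run for $\opB_\infty$. For each $n$ it agrees on $[0,t_{n+1}]$ with the run for $\opB_n$. If $(t_n)$ were bounded, all but finitely many stages would end with (E1). In each such stage some probe satisfies $\norm{q_i(t_{n+1})-q_i(t_n)}\ge\delta_n/4$. As there are finitely many probes and $\sum\delta_n^p=\infty$, one of them would have infinite $p$-variation on a bounded interval. Hence $t_n\to\infty$.

\emph{Step 3: failure on $\opB_\infty$.} If $j_n\to\infty$, then both $u(t)\ge1/2$ and $u(t)\le-1/2$ hold at arbitrarily large times, so the output has no weak limit. Otherwise $j_n=j$ for all $n\ge n_0$. Then $\setC_\infty=K_j\times\bigcap_nY_n$, and every solution has $u=(-1)^j$. Each integer $t>t_{n_0}$ lies in some $(t_n,t_{n+1}]$ with $n\ge n_0$, and (E2) fails at $t$, since otherwise the index would have increased. So $(-1)^ju(t)<1/2$ at all large integers. In both cases the output does not converge weakly to a solution, which is a contradiction.
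\end{proof}

The same penalties show that Theorem~\ref{th:main} has no counterpart in discrete time. A \emph{local iteration} chooses, for $n=0,1,\dots$, a query $q_n$ and then an output $x_n$. Each choice is a deterministic function of the germs of $g$ at the points queried so far.

\begin{proposition}\label{prop:discrete}
Let $\HH=\R^d$ with $d\ge3$, let $\opA=0$, and let $\opD$ be a constant unit vector. For every local iteration there is a convex $g$, with $1$-Lipschitz gradient and $\emptyset\neq\setC\subseteq\ball(0,4)$, for which $(x_n)$ does not converge to a solution of \eqref{eq:P}.
\end{proposition}
\begin{proof}
Keep the coordinates and the sets $K_j$ above. Let $Y_{-1}$ be the unit ball of $\HH'=\R^{d-2}$, and let $j_0=0$. At stage $n$ the query $q_n$ is known, from the run for $g_{n-1}$ if $n\ge1$. Choose a closed ball $Y_n\subseteq Y_{n-1}$ of positive radius that misses the $\HH'$-component of $q_n$. Then $\setC_n=K_{j_n}\times Y_n$ contains none of $q_0,\dots,q_n$. Choose $\alpha_n$ as before, with $Z_n=\{q_0,\dots,q_{n-1}\}$, so that all earlier answers are preserved. Let $u_n$ be the first coordinate of the output $x_n$ for $g_n$. Set $j_{n+1}=j_n+1$ if $(-1)^{j_n}u_n\ge1/2$, and $j_{n+1}=j_n$ otherwise. The run for $g_\infty$ produces all these outputs, and Step 3 above applies to it.
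\end{proof}

\begin{remark}
The gap between Theorem~\ref{th:main} and Proposition~\ref{prop:discrete} is not caused by unbounded gains. For the problems of Proposition~\ref{prop:discrete}, start \eqref{eq:N} at $0$ and use the constant $\beta=1+\Lambda(1+\eps(0)(4\Lambda+5))$. We have $U(0)\le4\Lambda$, and $\norm x\le4\Lambda+5$ as long as $U(x)\le4\Lambda+1$. In that region Proposition~\ref{prop:U} gives $\ddt U(x)\le-1$ off $\setC$. So the trajectory stays in the region, lies in $\setC$ for $t\ge4\Lambda$, and converges to $x^*$ by Fact~\ref{fact:CPS}. Its speed never exceeds $2\beta$.
\end{remark}

\section*{APPENDIX}

\begin{proof}[Proof of Lemma \ref{lem:width}]
Let $\kappa=(d+1)^{-1/2}$. Let $\Theta=-\Theta$ be a finite set of unit vectors such that every unit vector is within $\kappa/2$ of $\Theta$. Define
\[
w(K)=\frac4\kappa\sum_{\theta\in\Theta}\sup_{y\in K}\inner{\theta,y},\qquad\Lambda=\frac{4|\Theta|}{\kappa}.
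\]
The usual volume argument allows $|\Theta|\le2(1+4/\kappa)^d$. By the symmetry of $\Theta$, the function $w$ is nonnegative and vanishes on singletons. It is $\Lambda$-Lipschitz because each supremum is $1$-Lipschitz.

Let $s<t$ and $x=\gamma(s)$, and assume that $\delta=\norm{\gamma(t)-x}>0$. If $y_1$ precedes $y_2$ on $\Gamma_s$, squaring $\norm{y_1-y_2}\le\norm{x-y_2}$ gives
\[
2\inner{y_1-x,y_2-x}\ge\norm{y_1-x}^2\ge0.
\]
So the unit vectors $(y-x)/\norm{y-x}$, for $y\in\Gamma_s\setminus\{x\}$, have pairwise nonnegative inner products. By Carath\'eodory's theorem, each point of their convex hull is a convex combination of at most $d+1$ of them, and so has norm at least $\kappa$. Let $\xi$ be the point of least norm in the closed convex hull. The projection inequality gives $\inner{\xi/\norm\xi,y-x}\ge\kappa\norm{y-x}$ on $\Gamma_s$. Choose $\theta\in\Theta$ within $\kappa/2$ of $-\xi/\norm\xi$. Then
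\[
\inner{\theta,y-x}\le-\tfrac\kappa2\norm{y-x}\qquad(y\in\Gamma_s).
\]
For $y\in\Gamma_t$ we have $\delta\le\norm{\gamma(t)-y}+\norm{y-x}\le2\norm{y-x}$. Therefore
\[
\sup_{y\in\Gamma_t}\inner{\theta,y}\le\inner{\theta,x}-\frac{\kappa\delta}{4}\le\sup_{y\in\Gamma_s}\inner{\theta,y}-\frac{\kappa\delta}{4}.
\]
The other suprema do not increase from $\Gamma_s$ to $\Gamma_t$. Hence $w(\Gamma_t)\le w(\Gamma_s)-\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:U}]
Let $(\phi_s)_{s\ge0}$ be the flow of $-\nabla g$ on $E$. Each $\phi_s$ is nonexpansive and fixes the points of $S$, so the orbits are bounded. They are self-contracted, because for $s\le s'$ convexity gives
\[
\tfrac{\mathrm d}{\mathrm ds}\tfrac12\norm{\phi_s(x)-\phi_{s'}(x)}^2=\inner{\nabla g(\phi_s(x)),\phi_{s'}(x)-\phi_s(x)}\le g(\phi_{s'}(x))-g(\phi_s(x))\le0 .
\]
Define
\[
U(x)=w\big(\{\phi_s(x):s\ge0\}\big).
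\]
By nonexpansiveness, the orbits of $x$ and $y$ are within Hausdorff distance $\norm{x-y}$. So $U$ is $\Lambda$-Lipschitz. It vanishes on $S$, which gives the upper bound in (i). Lemma~\ref{lem:width} yields
\begin{equation}\label{eq:decrease}
0\le U(\phi_s(x))\le U(x)-\norm{\phi_s(x)-x}.
\end{equation}
Since $g(\phi_s(x))\to\min g$, the orbit has a cluster point in $S$. This gives the lower bound in (i).

For (ii), fix a time $t$ at which the equation holds and both $x$ and $U\circ x$ are differentiable. As $h\downarrow0$,
\[
x(t+h)=\phi_{hb(t)}(x(t))+hf(t)+o(h).
\]
The Lipschitz property and \eqref{eq:decrease} give
\[
U(x(t+h))\le U(x(t))-hb(t)\norm{\nabla g(x(t))}+\Lambda h\norm{f(t)}+o(h).
\]
Divide by $h$ and pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dichotomy}(a) and (b)]
Both methods first bring the probe $q_1$ from $0$ to a point of $\setC$ in finite time. From then on $q_1$ follows \eqref{eq:y}, with $\Phi=\opD+\NC_{\setC}$ and $\eps(t)=1/(1+t)$. The output is $q_1$. By Fact~\ref{fact:CPS}, this second phase is locally Lipschitz and converges strongly to $x^*$. It obeys rule (ii) of Definition~\ref{def:local}, because $\NC_{\setC}(y)$ depends only on the zeros of $\opB$ near $y$ and solutions of \eqref{eq:y} are unique. It remains to describe the first phase.

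(a) We use extragradient cuts in the manner of \cite{SS}, and keep all of them. Starting from $x_0=0$, and as long as $\opB(x_k)\ne0$, put
\[
y_k=x_k-\tfrac12\opB(x_k),\qquad H_k=\{x:\inner{\opB(y_j),x-y_j}\le0\text{ for }j\le k\},\qquad x_{k+1}=\Pi_{H_k}(x_k).
\]
By monotonicity, $\setC\subseteq H_k$. By the projection inequality, the distance to any point of $H_k$ is nonincreasing along the segment from $x_k$ to $x_{k+1}$. All later segments lie in $H_k$. So the polygon through $x_0,x_1,\dots$ is bounded and self-contracted, and it has finite length by Lemma~\ref{lem:width}.

Since $\norm{\opB(y_k)-\opB(x_k)}\le\frac12\norm{\opB(x_k)}$ and $x_{k+1}\in H_k$,
\[
\tfrac14\norm{\opB(x_k)}^2\le\inner{\opB(y_k),x_k-y_k}\le\inner{\opB(y_k),x_k-x_{k+1}}\le\tfrac32\norm{\opB(x_k)}\norm{x_k-x_{k+1}}.
\]
Thus either the recursion stops at a zero of $\opB$, or $\opB(x_k)\to0$. In both cases the polygon ends in $\setC$. Let $q_1$ traverse it at unit speed, and put $q_2=q_1-\frac12\opB(q_1)$ at all times. When $q_1$ reaches $x_k$, all the values of $\opB$ that determine $x_{k+1}$ have been probed. So the method is local.

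(b) Let $q_1(t)=\res_{\lambda\opB}(0)$ with $\lambda=t/(1-t)$ for $0\le t<1$, and let $q_1(1)=\Pi_{\setC}(0)$. This curve is continuous by Fact~\ref{fact:res}. It obeys rule (ii), since $q_1(t)$ is the unique solution of $q+\lambda\opB(q)=0$. Let $q,q'$ be its values for $0<\lambda<\lambda'$. Monotonicity of $\opB$ gives
\[
\Big(\frac1\lambda-\frac1{\lambda'}\Big)\inner{q,q'-q}\ge\frac1{\lambda'}\norm{q'-q}^2\ge0 .
\]
Hence $\norm{q'-q}^2\le\norm{q'}^2-\norm q^2$, and this extends to the endpoints by continuity. Over any partition of $[0,1]$, the squared increments therefore sum to at most $\norm{\Pi_{\setC}(0)}^2$.
\end{proof}

\end{document}
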